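# The Limits of Weight Selection for Online Dual Averaging on Dynamic Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In distributed weighted dual averaging, each agent forms a convex combination of its own and its neighbors' dual variables and adds its own subgradient. This paper determines how small the regret can be made by choosing the weights. We consider convex Lipschitz costs on a Euclidean ball of dimension at least two, with the Euclidean proximal function. For $n\ge2$ agents whose directed graphs are jointly strongly connected over intervals of $\delta\ge3$ rounds, and for horizons $T\ge n\delta$, the optimal worst-case regret has order $(n\delta)^{1/3}T^{2/3}$. The lower bound holds even if all weights and step sizes are chosen in hindsight. A randomized local rule attains the upper bound in expectation, without identifiers or out-degrees. On each periodic network the optimal regret has order $\sqrt T$, $T^{2/3}$ or $T$, and a graph condition decides which.

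## I. Introduction

Sensor networks and robotic teams often make decisions while both their costs and their communication links change. The links are frequently one-way, for example because a radio cannot listen while it transmits. An agent can then choose how much weight to give each incoming message, but it may not know who hears its own.

Dual averaging [2] was adapted to networks by Duchi *et al.* [3], and to online problems on networks in [4]. With doubly stochastic weights on a connected graph, its regret is $O(\sqrt T)$. Wan *et al.* [5] have since given nearly matching upper and lower bounds for general algorithms on fixed undirected graphs. For convex costs these bounds also grow as $\sqrt T$.

Row stochastic weights generally bias the objective, and the usual remedies modify the recursion. Push-sum methods use out-degrees [6], [7]. Mai and Abed rescale subgradients on a fixed graph [8], and Liang *et al.* add a correction with memory on switching graphs [9]. Du and Wai combine rescaling with slowly adapted weights [10].

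Hosseini, Chapman and Mesbahi [1] instead keep the recursion and let the agents select their weights from observed losses. They state an $O(\sqrt T)$ regret bound for jointly strongly connected switching graphs [1, Thms. 5 and 6]. Their analysis assumes that all communication matrices share a stationary vector, and it treats the corresponding weighted average of subgradients as the uniform average. Neither step is valid in general. This leaves the question of whether a better weight selection could deliver the stated rate.

We show that none can, and we identify the rate that is attainable. In the Euclidean setting of the abstract, there are three results.

1. A randomized local weight selection has expected regret $O((n\delta)^{1/3}T^{2/3})$ for $T\ge n\delta$ (Theorem 1).
2. For $\delta\ge3$ and $T\ge n\delta$, one explicit instance forces regret $\Omega((n\delta)^{1/3}T^{2/3})$ for all weights and step sizes simultaneously (Theorem 6). A version on the square covers every strongly convex Lipschitz proximal function, for preset non-increasing step sizes and large $T/(n\delta)$ (Theorem 7).
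3. On any given network, regret $O(\sqrt T)$ requires every cut to be crossed by a directed cycle of the current graph in a constant fraction of the rounds (Theorem 8). Periodic networks fall into three classes, with optimal regret of order $\sqrt T$, $T^{2/3}$ and $T$ (Corollary 9).

The closest lower bound in spirit is that of Olshevsky and Tsitsiklis [11], who show that smooth averaging rules with one state variable need order $n^2$ rounds. Wang *et al.* [12] exhibit periodic mixing matrices for which stochastic push-pull loses its linear speedup. Those results concern the dependence on $n$. To our knowledge, no earlier bound changes the exponent of $T$ for every choice of weights on a jointly connected network.

Several ingredients have precedents. Random broadcast gossip is known to trade speed against accuracy [13], and the relation between cycles and doubly stochastic weights is classical; see [14]. Our algorithm combines the flooding of random minima [15] with the sampling of one agent's subgradients, as in randomized incremental methods [16]. The classification has the same form as the one for feedback graphs [17], although its cause is different.

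Notation is fixed in §II and the problem is stated in §III. The weight selection rule is analyzed in §IV, the lower bounds are proved in §V, and periodic networks are classified in §VI. Open cases are listed in §VII, and standard facts about dual averaging appear in the Appendix.

## II. Background and Preliminaries

We write $[n]=\{1,\dots,n\}$, and $\mathbf 1_A$ for the indicator of a set $A$. All norms are Euclidean. Throughout, $n\ge2$.

### A. Graphs

A *network* is a sequence of directed graphs $\mathcal G^t=([n],E^t)$, $t\ge1$. An edge $(j,i)\in E^t$, where $j\ne i$, means that agent $i$ hears agent $j$ in round $t$.

The network is *$\delta$-connected* if, for every $k\ge0$, the union of its graphs over rounds $k\delta+1,\dots,(k+1)\delta$ is strongly connected. It is *half-duplex* if no agent has both an incoming and an outgoing edge in the same round. A two-way link counts as a directed cycle of length two.

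A matrix $P^t$ is *admissible* if it is row stochastic and $P^t_{ij}=0$ whenever $j\ne i$ and $(j,i)\notin E^t$. Any of its other entries may also be zero.

### B. Regret

Let $\chi\subset\mathbb R^d$ be compact and convex. In round $t$, agent $i$ chooses $x_i(t)\in\chi$ and then observes a convex $L$-Lipschitz cost $f_{t,i}:\mathbb R^d\to\mathbb R$. The global cost is $f_t=\frac1n\sum_i f_{t,i}$, and the regret of agent $i$ is
$$R_T(x_i)=\max_{x^*\in\chi}\sum_{t=1}^T\big(f_t(x_i(t))-f_t(x^*)\big).$$

## III. Problem Statement

The Distributed Weighted Dual Averaging (DWDA) algorithm of [1] starts from $y_i(1)=0$ and iterates
$$y_i(t+1)=\sum_jP^t_{ij}\,y_j(t)+g_i(t),\qquad g_i(t)\in\partial f_{t,i}(x_i(t)),\tag{1}$$
with admissible matrices $P^t$. Its decisions are
$$x_i(t)=\Pi(y_i(t),\alpha(t)),\qquad \Pi(y,\alpha)=\arg\min_{x\in\chi}\{\langle y,x\rangle+\psi(x)/\alpha\},\tag{2}$$
where $\alpha(t)>0$ and the proximal function $\psi\ge0$ is continuous and $1$-strongly convex.

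Our main setting is the unit ball $\chi\subset\mathbb R^d$, $d\ge2$. A *radial run* is any trajectory of (1), with admissible matrices, in which
$$x_i(t)=-\lambda_i(t)y_i(t)\in\chi\quad\text{for some }\lambda_i(t)>0.\tag{3}$$
This includes (2) with $\psi(x)=\|x\|^2/2$, the choice used in the estimation example of [1]. The weights and step sizes of a radial run may vary between agents and may depend on all past and future data.

For a given network, let $\mathcal R_T$ be the infimum over rules of the supremum over cost sequences of $\max_i\mathbb E R_T(x_i)$. Here a rule is any procedure that generates radial runs and chooses the decisions of round $t$ before seeing the costs of rounds $t,t+1,\dots$. It may be randomized and centralized, and it may know $T$ and the entire network.

We use the abbreviations
$$D=n\delta,\qquad \tau=(T/D)^{1/3},\qquad S=D\tau^2=T/\tau=(n\delta)^{1/3}T^{2/3}.$$

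## IV. Randomized Weight Selection

Divide time into blocks of $B$ rounds. Each agent selects its row of $P^t$ as follows.

> **Algorithm 1.** At the start of each block, draw a new independent *ticket* uniformly from $[0,1]$. In each round:
> 1. Transmit the current ticket together with $y_i(t)$.
> 2. If some in-neighbor holds a strictly smaller ticket, put weight one on an in-neighbor with the smallest ticket, and adopt that ticket.
> 3. Otherwise, set $P^t_{ii}=1$.

**Theorem 1.** *Let $\chi$ have diameter at most $2$, and let $0\le\psi\le R^2$ on $\chi$. Suppose that the network is $\delta$-connected and $T\ge n\delta$. Run (1)–(2) with Algorithm 1, using $B=\lceil D\tau\rceil$ and the constant step size $\alpha=R/(L\sqrt{10BT})$. Then*
$$\mathbb E\max_iR_T(x_i)\le(8R+12)\,L\,(n\delta)^{1/3}T^{2/3}.$$

*Proof.* We have $D\le B\le T$. Complete the last block with zero costs, so that there are $M$ blocks with $MB\le2T$. Let $t_k=(k-1)B+1$, and let $\ell_k$ be the agent that draws the smallest ticket at time $t_k$. Put $z_k=y_{\ell_k}(t_k)$ for $k\le M+1$, and $\hat x_k=\Pi(z_k,\alpha)$.

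The first $D$ rounds of a block contain at least $n-1$ complete connectivity intervals. In each of these intervals the smallest ticket reaches a new agent, unless all agents already hold it. Copying therefore stops within $D$ rounds.

Dual variables are copied together with tickets. Thus $y_i(t_{k+1})-z_k$ is a sum of one subgradient from each round of block $k$, and after the first $D$ rounds these subgradients belong to agent $i$. It follows that $\|y_i(t_{k+1})-z_k\|\le LB$ and
$$y_i(t_{k+1})=z_k+\sum_{t=t_k}^{t_{k+1}-1}g_i(t)+\omega_{k,i},\qquad\|\omega_{k,i}\|\le2LD.\tag{4}$$
In particular, the dual variables at the start of a block are within $2LB$ of each other. Hence $\|y_i(t)-z_k\|\le3LB$ throughout block $k$.

Let bars denote uniform averages over agents, and let $\Gamma_k$ be the sum of $\bar g(t)$ over block $k$. Lemma 11 gives
$$\max_iR_T(x_i)\le\max_{x^*\in\chi}\sum_{k=1}^M\langle\Gamma_k,\hat x_k-x^*\rangle+9\alpha L^2BT.$$
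By (4),
$$\Gamma_k=(z_{k+1}-z_k)-\bar\omega_k-\xi_k,\qquad \xi_k=z_{k+1}-\bar y(t_{k+1}).$$
The first term contributes at most $R^2/\alpha+\alpha L^2B^2M/2$ by Lemma 10. The second contributes at most $4LDM$.

The agent $\ell_{k+1}$ is uniform and independent of everything before its draw. Conditionally on that history, $\xi_k$ has mean zero and second moment at most $L^2B^2$. Thus $\mathbb E\langle\xi_k,\hat x_k-\hat x_1\rangle=0$, and the expected contribution of the third term is at most $2\,\mathbb E\|\sum_k\xi_k\|\le2LB\sqrt M$. Altogether,
$$\mathbb E\max_iR_T(x_i)\le\frac{R^2}{\alpha}+10\alpha L^2BT+2L\sqrt{2BT}+\frac{8LDT}{B}.\tag{5}$$
Since $D\tau\le B\le\frac32D\tau$, the right side is at most $(2\sqrt{15}R+2\sqrt3+8)LS$. ∎

The last term of (5) is the bias caused by communication. It disappears if the recursion may be changed: each agent can keep its subgradients from the current block in a second vector, which it retains when it copies a neighbor's block-start value. Then $\omega_{k,i}=0$, and $B=D$ gives regret $O(\sqrt{n\delta T})$. We now show that this improvement cannot be obtained through the weights in (1).

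## V. Lower Bound Analysis

### A. Mixing and Bias

Only two coordinates are needed. Write them as $x=(u,v)$ and $y_i=(a_i,s_i)$. We use costs of the form
$$f_{t,i}(x)=\kappa_t|u|+w_i(t)u+\big(h_i(t+1)-h_i(t)-\epsilon\big)v,\tag{6}$$
where $\epsilon\ge0$, $\kappa_t\in\{0,\kappa\}$ for some $\kappa>0$, and $\sum_iw_i(t)=\sum_ih_i(t)=0$. We require
$$|h_i(t)|\le H,\qquad h_j(t)\ge h_i(t)\ \text{ for all }(j,i)\in E^t.\tag{7}$$
Every global cost $f_t(x)=\kappa_t|u|-\epsilon v$ is minimized on the ball at $(0,1)$. Hence $R_T(x_i)=\sum_t\rho_i(t)$, where
$$\rho_i(t)=\kappa_t|u_i(t)|+\epsilon(1-v_i(t))\ge0.$$

Fix a run, so that its matrices and subgradients are fixed numbers. The *backward chain* from $(i,t')$ is the Markov chain with $X_{t'}=i$ and $\Pr(X_r=j\mid X_{r+1}=k)=P^r_{kj}$. All probabilities and expectations in this section refer to this auxiliary chain. Iterating (1) gives the standard representation
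$$y_i(t')=\mathbb E\Big[y_{X_t}(t)+\sum_{r=t}^{t'-1}g_{X_{r+1}}(r)\Big],\qquad t\le t'.\tag{8}$$
Call $b_r=h_{X_r}(r)-h_{X_{r+1}}(r)$ the *toll* paid in round $r$. By (7), tolls are nonnegative.

**Lemma 2.** *For the costs (6) and any $t\le t'$, the chain from $(i,t')$ satisfies*
$$s_i(t')\ge\min_js_j(t)-2H-\epsilon(t'-t)+\mathbb E\sum_{r=t}^{t'-1}b_r.$$

*Proof.* Take the second coordinate of (8) and use the identity
$$\sum_{r=t}^{t'-1}\big(h_{X_{r+1}}(r+1)-h_{X_{r+1}}(r)\big)=h_i(t')-h_{X_t}(t)+\sum_{r=t}^{t'-1}b_r.\qquad∎$$

**Lemma 3.** *Consider a radial run with costs (6), $\epsilon>0$, and $U\ge\epsilon T+2H$. Suppose that $\kappa_t=\kappa$ and $\rho_i(t)\le\epsilon/2$ for some $t\le T$. Then $|a_i(t)|\le\epsilon U/\kappa$, and the chain from $(i,t)$ pays an expected total toll less than $U$.*

*Proof.* The hypothesis gives $v_i(t)\ge1/2$ and $|u_i(t)|\le\epsilon/(2\kappa)$. By (3), $s_i(t)<0$ and $|a_i(t)|\le(\epsilon/\kappa)|s_i(t)|$. Lemma 2, applied from round $1$, gives $s_i(t)\ge-U+\mathbb E\sum_{r<t}b_r$. Both claims follow. ∎

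An accurate agent must therefore keep its first dual coordinate small while paying little toll. We choose the drifts $w_i$ so that these requirements conflict.

### B. A Worst-Case Switching Topology

Let $\delta\ge3$ and $m=\lfloor\delta/2\rfloor\ge\delta/3$. Place the agents $1,\dots,n$ in order on a path. The *alternating path* is the following network:

- When $t\equiv0\pmod\delta$, the even agents transmit to their neighbors.
- When $t\equiv m\pmod\delta$, the odd agents transmit to their neighbors.
- All other rounds are *silent* and have no edges.

This network is half-duplex and $\delta$-connected. Any three consecutive rounds include a silent one.

Let $\mu=\frac1n\sum_j(-1)^j$, so that $|\mu|\le1/3$, and set
$$h_i(t)=\big((-1)^i-\mu\big)\big(m/2-\operatorname{dist}(t,\delta\mathbb Z)\big).$$
Then (7) holds with $H=m$, and every move of the backward chain to a neighbor pays toll $m$. Set $\kappa_t=\kappa=1/16$ in silent rounds and $\kappa_t=0$ otherwise.

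Let $q=\lceil n/4\rceil$ and $p=q/n\in[1/4,1/2]$. Let $A_1$ consist of the first $q$ agents and $A_2$ of the last $q$. Their distance along the path is $n-2q+1\ge n/4$. For a positive multiple $K$ of three, divide time into *epochs* of $6K$ rounds, and put
$$w_i(t)=\begin{cases}\mathbf 1_{A_1}(i)-p&\text{in the first half of an epoch},\\ p-\mathbf 1_{A_2}(i)&\text{in the second half}.\end{cases}$$
Both profiles sum to zero and are non-increasing in $i$. For $\epsilon\le1/6$, the two subgradient coordinates are bounded in absolute value by $1$ and $3/2$. The costs are therefore $2$-Lipschitz.

The next lemma shows that the two end agents bound all the others. It is what makes the dependence on $n$ sharp.

**Lemma 4.** *In every radial run with these costs, $a_j(t)\le a_i(t)+1/8$ whenever $i<j$.*

*Proof.* We use induction on $t$, starting from $a_i(1)=0$.

In a communication round, transmitting agents hear nobody. Hence, for $i<j$, the conditions $P^t_{ik}>0$ and $P^t_{jl}>0$ imply $k\le l$. Since $\kappa_t=0$,
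$$a_j(t+1)-a_i(t+1)=\sum_{k,l}P^t_{ik}P^t_{jl}\big(a_l(t)-a_k(t)\big)+w_j(t)-w_i(t)\le\tfrac18.$$

In a silent round, $a_i(t+1)=a_i(t)+w_i(t)+\sigma_i/16$, where $\sigma_i\in[-1,1]$ is a subgradient of $|\cdot|$ at $u_i(t)$. By (3), $\sigma_i=-1$ if $a_i(t)>0$ and $\sigma_i=1$ if $a_i(t)<0$. Thus
$$a_j(t)>a_i(t)\ \Longrightarrow\ \sigma_j\le\sigma_i.\tag{9}$$
For $i<j$, a positive difference $a_j-a_i$ therefore cannot increase. A nonpositive difference becomes at most $1/8$. ∎

**Lemma 5.** *Suppose that each half of an epoch contains rounds $t,t'$ with $t'-t\ge K$ and*
$$|a_i(t')-a_j(t)|\le K/16\quad\text{for all }i,j.$$
*Then every backward chain started at or after the last of these four rounds pays an expected toll of at least $D/768$ during the epoch.*

*Proof.* Take the pair $t,t'$ in the first half and any agent $i$. Let $\pi$ be the probability that the chain from $(i,t')$ visits $A_1$ at some time in $(t,t']$. The first coordinate of (8) gives
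$$-K/16\le a_i(t')-\mathbb E\,a_{X_t}(t)\le(t'-t)\big(\pi-p+\tfrac1{16}\big).$$
Hence $\pi\ge p-1/8\ge1/8$. In the second half, the same argument with signs reversed shows that the chain visits $A_2$ with probability at least $1/8$, again from any agent.

By the Markov property, the chain visits both sets during the epoch with probability at least $1/64$. On that event it makes at least $n/4$ moves and pays at least $mn/4\ge D/12$. ∎

**Theorem 6.** *There is an absolute constant $c>0$ with the following property. For all $n\ge2$, $d\ge2$, $\delta\ge3$ and $T\ge n\delta$, there are convex $L$-Lipschitz costs such that every radial run on the alternating path satisfies*
$$R_T(x_1)+R_T(x_n)\ge c\,L\,(n\delta)^{1/3}T^{2/3}.$$

*Proof.* Scaling the costs preserves the class of radial runs, so we may take $L=2$. Use the costs above with
$$c_0=10^{-7},\qquad\epsilon=c_0/\tau,\qquad K=3\lceil182c_0D\tau\rceil.$$
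If $c_0D\tau<1$, then $S<c_0^{-2}$ and $\epsilon>c_0^2$. The first round alone gives $R_T(x_1)\ge\epsilon>c_0^4S$. We may therefore assume $c_0D\tau\ge1$, so that
$$546c_0D\tau\le K\le549c_0D\tau.$$
Since $\epsilon T+2H\le c_0S+\delta\le S$, Lemma 3 applies with $U=S$.

Call a round *good* if it is silent and $\rho_1(t),\rho_n(t)\le\epsilon/2$. In a good round, Lemma 3 bounds $|a_1(t)|$ and $|a_n(t)|$ by $16\epsilon S=16c_0D\tau$. Lemma 4 then gives
$$|a_i(t)|\le16c_0D\tau+\tfrac18\le K/32\quad\text{for all }i.$$

Call a complete epoch *good* if each of its six consecutive segments of $K$ rounds contains a good round. Such an epoch satisfies the hypothesis of Lemma 5, with good rounds taken from the first and third segments of each half.

Suppose that there are $G\ge1$ good epochs. Start the chain from agent $1$ at the last good round of the last good epoch. Lemmas 3 and 5 give $GD/768<S$, so $G<768\tau^2$. On the other hand, the number of complete epochs is
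$$J=\Big\lfloor\frac{T}{6K}\Big\rfloor\ge\frac{\tau^2}{3294c_0}-1\ge3000\tau^2.$$
Thus at least $J/2\ge T/(24K)$ epochs are not good. Each of them contains at least $K/3$ silent rounds with $\rho_1(t)+\rho_n(t)>\epsilon/2$. All other regret terms are nonnegative, so
$$R_T(x_1)+R_T(x_n)\ge\epsilon T/144=c_0S/144.\qquad∎$$

The costs are fixed before the run and the bound holds for every run. It therefore also bounds the expected regret of randomized rules. Together with Theorem 1, it shows that the supremum of $\mathcal R_T$ over $\delta$-connected networks is
$$\Theta\big(L(n\delta)^{1/3}T^{2/3}\big)\qquad(\delta\ge3,\ T\ge n\delta).$$
Adding a constant makes the costs positive, as assumed in [1], without affecting the argument.

### C. Other Proximal Functions

The obstruction does not depend on rotational symmetry. When the step sizes are preset, it persists for general proximal functions on a square.

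**Theorem 7.** *Let $\chi=[0,1]^2$, and let $\psi$ be $1$-strongly convex and Lipschitz on $\chi$. There are constants $c_\psi,C_\psi>0$ with the following property. Let $n\ge2$, $\delta\ge3$ and $T\ge C_\psi n\delta$, and fix a positive non-increasing sequence $\alpha(t)$. Then there are convex $L$-Lipschitz costs for which (1)–(2) on the alternating path satisfies, for all admissible weights,*
$$R_T(x_1)+R_T(x_n)\ge c_\psi L\,(n\delta)^{1/3}T^{2/3}.$$

*Proof.* By rescaling costs and step sizes, take $L=2$. Throughout, $\tau$ is sufficiently large in terms of $\psi$.

Let $\Lambda$ be a Lipschitz constant of $\psi$, and put $\psi_0(u)=\psi(u,0)$. A convex function of one variable is twice differentiable almost everywhere. We can therefore fix $\theta\in(0,1)$ and $C_0>0$ such that
$$|\nu-\psi_0'(\theta)|\le C_0|u-\theta|\quad\text{for all }u\text{ near }\theta\text{ and all }\nu\in\partial\psi_0(u).\tag{10}$$
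Put $\gamma=\min\{1,\,1/(4\Lambda),\,10^{-13}/C_0\}$ and $N=\lfloor T/6\rfloor\ge T/7$.

*Case 1: $1/\alpha(3N)\ge\gamma S$.* Let $x^0$ minimize $\psi$. Give every agent zero cost through round $3N$ and cost $\pm\gamma Su/(4T)$ afterwards. Choose the sign so that the first coordinate of $x^0$ is at distance at least $1/2$ from the optimal endpoint. Then $\|y_i(t)\|\le\gamma S/4$, and Lemma 10 gives $\|x_i(t)-x^0\|\le1/4$ for $t>3N$. Every agent has regret at least $\gamma S/32$.

*Case 2: $1/\alpha(3N)<\gamma S$.* For $t\le3N$ we have $\Lambda/\alpha(t)<S/4$, and hence
$$s_i(t)\ge S/4\ \Longrightarrow\ v_i(t)=0.\tag{11}$$
Use three phases of $N$ rounds, followed by zero costs.

1. Every agent has cost $Sv/(2N)$. Thus $y_i(N+1)=(0,S/2)$.
2. Use the costs of §V-B with $\epsilon=0$ and with $|u-\theta|$ in place of $|u|$. Count epochs from round $N+1$, and take for $K$ a multiple of three between $10^{-6}D\tau$ and $2\cdot10^{-6}D\tau$.
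3. Every agent has cost $-v$.

Compare with the decision $(\theta,1)$. Phase 1 contributes at least $-S/2$ to each agent's regret. A round of Phase 2 contributes $\kappa_t|u_i(t)-\theta|\ge0$, and a round of Phase 3 contributes $1-v_i(t)\ge0$. It suffices to show that the last two phases contribute at least $2S$ in total to agents $1$ and $n$.

In Phase 2, Lemma 2 gives $s_i(t)\ge S/2-\delta\ge S/4$. By (11), $u_i(t)$ then minimizes $\alpha(t)a_i(t)u+\psi_0(u)$ on $[0,1]$. Put $\phi(t)=-\psi_0'(\theta)/\alpha(t)$. We have $u_i(t)<\theta$ if $a_i(t)>\phi(t)$, and $u_i(t)>\theta$ if $a_i(t)<\phi(t)$. Thus (9) holds for the subgradients of $|u-\theta|$, and the proof of Lemma 4 applies throughout this phase. Lemma 5 also applies, since its proof does not use (3).

Let $\eta=2\cdot10^4/\tau$. Now call a round of Phase 2 good if it is silent and $|u_i(t)-\theta|\le\eta$ for $i=1,n$. In a good round, (10) and Lemma 4 give
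$$|a_i(t)-\phi(t)|\le C_0\eta\gamma S+\tfrac18\le K/64\quad\text{for all }i.\tag{12}$$
Define good epochs as before. Phase 2 contains $J=\lfloor N/(6K)\rfloor\ge10^4\tau^2$ complete epochs. If at least half of them are not good, the phase contributes at least
$$\frac{N}{24K}\cdot\frac K3\cdot\frac\eta{16}\ge2S.$$

Suppose instead that at least half are good. For $t\le3N$ the sequence $\phi(t)$ is monotone, with total variation at most $S/4$. It therefore varies by more than $K/32$ in at most $8S/K\le8\cdot10^6\tau\le J/4$ epochs. By (12), at least $J/4$ epochs satisfy the hypothesis of Lemma 5. Lemma 2 now gives, for every $i$,
$$s_i(2N+1)\ge S/4+2500\tau^2D/768\ge S/4+3S.$$
During Phase 3, $\min_is_i$ falls by at most one per round. By (11), every agent plays $v_i=0$ for at least $\lceil S\rceil\le N$ rounds. Phase 3 thus contributes at least $S$ to each of the two agents. ∎

### D. Arbitrary Switching Topologies

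We return to the ball and bound the regret on any prescribed network.

**Theorem 8.** *Fix a network and a nonempty proper subset $A\subset[n]$. Let $Q$ be the number of rounds $t\le T$ in which some directed cycle of $\mathcal G^t$ meets both $A$ and its complement. Suppose that $Q\le T/24$ and that $T$ is sufficiently large in terms of $n$. Then there are convex $L$-Lipschitz costs for which every radial run satisfies*
$$\frac1n\sum_iR_T(x_i)\ge\frac{c\,L}{n^3}\cdot\frac{T}{\sqrt{Q+T^{2/3}}},$$
*where $c>0$ is absolute. The global cost is the same in every round.*

*Proof.* Call the $Q$ counted rounds *exceptional*. Let $h_i(t)$ be the number of agents reachable from $i$ in $\mathcal G^t$, including $i$, minus the average of this number over all agents. Then (7) holds with $H=n$.

If an edge $(j,i)$ lies on no cycle, then $j$ is not reachable from $i$, so $h_j(t)\ge h_i(t)+1$. Outside exceptional rounds, every move between $A$ and its complement therefore pays toll at least one.

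Use (6) with $w_i(t)=\mathbf 1_A(i)-|A|/n$, with $\kappa_t=\kappa=1/(4n)$ in all rounds, and with
$$Z=Q+\lceil T^{2/3}\rceil,\qquad K=\Big\lfloor\frac{T}{12Z}\Big\rfloor,\qquad\epsilon=\frac1{8n}\sqrt{\frac KT}.$$
These costs are $2n$-Lipschitz. For large $T$ we have $K\ge1$, $T/(24Z)\le K\le T^{1/3}$ and $\epsilon T\ge2n$. Lemma 3 thus applies with $U=2\epsilon T$.

Call a round good if $\rho_i(t)\le\epsilon/2$ for all $i$. In a good round, $|a_i(t)|\le\epsilon U/\kappa=K/(8n)$ for all $i$. Divide time into epochs of $3K$ rounds. Call a complete epoch good if its first and last $K$ rounds contain good rounds $t$ and $t'$, respectively.

For such an epoch and $i\in A$, let $\pi$ be the probability that the chain from $(i,t')$ is outside $A$ at some time in $(t,t']$. By (8),
$$\frac K{4n}\ge(t'-t)\Big(1-\pi-\frac{|A|}n-\frac1{4n}\Big).$$
Hence $\pi\ge1/(2n)$. With signs reversed, the same bound holds for entering $A$ from its complement. A good epoch without exceptional rounds thus carries an expected toll of at least $1/(2n)$.

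Apply Lemma 3 at the last good round of the last such epoch. It shows that there are at most $2nU=\sqrt{KT}/2\le T^{2/3}$ of them. Consequently, at most $Z$ epochs are good.

There are $\lfloor T/(3K)\rfloor\ge4Z$ complete epochs, so at least $T/(12K)$ are not good. Each of these contributes at least $K\epsilon/2$ to the sum of the regrets. Therefore
$$\sum_iR_T(x_i)\ge\frac{\epsilon T}{24}\ge\frac{T}{192\,n\sqrt{24Z}}.$$
Divide by $n$ and scale the costs by $L/(2n)$. ∎

In a half-duplex network, $Q=0$ for every cut. For fixed $n$, regret $\Omega(T^{2/3})$ is therefore unavoidable under every half-duplex schedule fixed in advance.

## VI. Periodic Networks

For a periodic network, let $\mathcal G^\cup$ be the union of its graphs. Let $\mathcal G^\circ$ be the graph on $[n]$ formed by the edges that lie on a directed cycle of some single $\mathcal G^t$.

**Corollary 9.** *Fix a periodic network, $L>0$ and $d\ge2$. As $T\to\infty$,*
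$$\mathcal R_T=\begin{cases}\Theta(\sqrt T)&\text{if }\mathcal G^\circ\text{ is strongly connected},\\ \Theta(T^{2/3})&\text{if }\mathcal G^\cup\text{ is strongly connected and }\mathcal G^\circ\text{ is not},\\ \Theta(T)&\text{if }\mathcal G^\cup\text{ is not strongly connected}.\end{cases}$$

*Proof.* In the first case, let $P^t$ be the average of the identity and the permutation matrices of the simple cycles of $\mathcal G^t$. These matrices are admissible and doubly stochastic. Their product over any one period is irreducible with positive diagonal, so its powers converge geometrically to the uniform averaging matrix. Hence $\|y_i(t)-\bar y(t)\|\le C$ for a constant $C$, while $\bar y(t+1)=\bar y(t)+\bar g(t)$. With $\psi(x)=\|x\|^2/2$ and constant $\alpha$, Lemmas 10 and 11 give
$$R_T(x_i)\le\frac1{2\alpha}+\alpha T\Big(\frac{L^2}2+3LC\Big).\tag{13}$$
This is $O(\sqrt T)$ for $\alpha=T^{-1/2}$. For the classical matching lower bound, give all agents the cost $\pm Lu$, with a common sign drawn independently and uniformly in each round. Every rule has expected total cost zero, while the best fixed decision has expected total cost $-\Theta(\sqrt T)$.

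In the second case, let $A$ be a strongly connected component of $\mathcal G^\circ$. Every cycle of every $\mathcal G^t$ lies within one component, so Theorem 8 applies with $Q=0$. Theorem 1 gives the upper bound, with $\delta$ equal to the period.

In the third case, some nonempty proper set $A$ never hears from its complement. Give the agents in $A$ zero cost and all other agents cost $Lu$. The agents in $A$ always play zero and have regret at least $LT/n$. No regret exceeds $2LT$. ∎

Two agents already show the distinction. If they exchange messages simultaneously in every second round, the optimal regret is $\Theta(\sqrt T)$. If they send the same number of messages but take turns, it is $\Theta(T^{2/3})$.

## VII. Conclusion

On Euclidean balls of dimension at least two, the best weight selection gives DWDA worst-case regret $\Theta(L(n\delta)^{1/3}T^{2/3})$ for $\delta\ge3$ and $T\ge n\delta$. Central coordination and knowledge of future costs do not improve this order. On a periodic network, the $\sqrt T$ rate is available exactly when the cycles of the individual graphs jointly connect the agents.

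The lower bounds concern the recursion (1), and they do not apply to methods that rescale subgradients or add correction variables. The hard costs are nonsmooth and depend on the horizon and the switching schedule. We have not determined the optimal rates for smooth costs or scalar decisions, or the sharp dependence on $n$ when $\delta\le2$. It also remains open whether a deterministic local rule can match Theorem 1.

## VIII. Appendix

The first lemma collects two standard facts about dual averaging.

**Lemma 10** ([2], [3]). *Let $\psi\ge0$ be $1$-strongly convex on $\chi$, and let $\alpha>0$. Then $\|\Pi(y,\alpha)-\Pi(y',\alpha)\|\le\alpha\|y-y'\|$. Moreover, for any vectors $z_1=0,z_2,\dots,z_{M+1}$ and any $x^*\in\chi$,*
$$\sum_{k=1}^M\langle z_{k+1}-z_k,\Pi(z_k,\alpha)-x^*\rangle\le\frac{\psi(x^*)}\alpha+\frac\alpha2\sum_{k=1}^M\|z_{k+1}-z_k\|^2.$$

The second is the comparison step of [3], stated for an arbitrary reference point.

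**Lemma 11.** *Suppose that $x_j(t)=\Pi(y_j(t),\alpha)$ and $\|y_j(t)-z\|\le C$ for all $j$. Let $\bar g(t)=\frac1n\sum_jg_j(t)$. Then, for all $i$ and all $x^*\in\chi$,*
$$f_t(x_i(t))-f_t(x^*)\le\langle\bar g(t),\Pi(z,\alpha)-x^*\rangle+3\alpha LC.$$

*Proof.* By Lemma 10, every $x_j(t)$ is within $\alpha C$ of $\Pi(z,\alpha)$. Lipschitz continuity and convexity give
$$f_{t,j}(x_i(t))-f_{t,j}(x^*)\le2\alpha LC+\langle g_j(t),x_j(t)-x^*\rangle\le3\alpha LC+\langle g_j(t),\Pi(z,\alpha)-x^*\rangle.$$
Average over $j$. ∎
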